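# Permutation-Proof Classification with Two Workers per Task: Tight Bounds on Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Chen [2016] learn a binary classifier from strategic workers, using a known class prior and at most two workers per task. Their mechanism repeats few tasks and, under conditions, resists workers who permute the labels. We determine how far these two properties can be kept together as the number $m$ of classes grows. Workers are homogeneous and accurate, features take finitely many values, singly labeled tasks are unlimited, and no class has prior probability above $2/m$.

(1) Let $m^\alpha$ tasks receive a second label, where $\alpha>1$ is not an odd integer, and let the workers apply a common unknown permutation. The minimax excess risk, optimized over the prior, converges to exactly $1/\lfloor(\alpha+1)/2\rfloor$. Thus no polynomial amount of redundancy makes it vanish. (2) With three workers per repeated task, the same quantity falls from 1 to 0 at $\alpha=3$. (3) Payments do not remove the obstacle. A two-worker mechanism that is strictly truthful in all environments has a permutation equilibrium in one of them, unless its redundancy or its ratio of payment to incentive margin is exponential in $m$. With three workers and a suitable prior, $O(m^3)$ repeated tasks remove all such equilibria.

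## 1 Introduction and formulation

A learner wants a classifier $f:\mathcal X\to[m]$, where $\mathcal X$ is finite. Tasks $(x,y)$ are drawn independently from an unknown distribution $\mathcal D$ whose label marginal $\pi$ is known. The *excess risk* of $f$ is its 0-1 loss minus that of the Bayes classifier. We call $\pi$ *spread* if $\max_a\pi_a\le2/m$.

Each worker labels one task. If she exerts effort, at cost $c>0$, she sees a signal drawn from row $y$ of an unknown confusion matrix $T$. Given $y$, the signals and $x$ are independent. If she shirks, she sees a uniformly random label. We fix $\rho\in(0,1/10]$ and assume that $T$ is *$\rho$-accurate*: in every row and every column, the off-diagonal entries sum to at most $\rho$. The pair $(\mathcal D,T)$ is an *environment*.

A pure strategy is an effort choice and a map from signals to reports. For a permutation $\sigma$ of $[m]$, the *$\sigma$-profile* has every worker exert effort and report $\sigma(\text{signal})$. The identity gives the truthful profile.

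An *$(r,K)$-learner* sees the features and one report for each of $N\ge K$ tasks. It then chooses $K$ tasks, possibly adaptively, and obtains $r-1$ further reports on each. An *$(r,K)$-mechanism* also pays each worker an amount in $[0,B]$. Utility is payment minus cost. The mechanism is *$\gamma$-truthful*, for $\gamma>0$, if in every environment each unilateral pure deviation from the truthful profile loses at least $\gamma$ in expectation.

Liu and Chen [2016] take $m=r=2$; see also Liu and Chen [2017]. They recover the error rates from the prior and the frequency of matching reports. Two of their selling points are small $K$ and robustness to permutation strategies. Both have natural multi-class versions, because a prior with distinct entries gives every class a signature that relabeling cannot change. We ask how many repeated tasks it takes to read these signatures.

The closest earlier results concern identification. Donmez *et al.* [2010] use a known prior to estimate error rates without ground truth. With one report and a known prior, the Bayes classifier is in general identified only for two balanced classes (Bakshi and Maity [2023]). Two reports identify binary error rates given two populations with different class proportions (Hui and Walter [1980]; Hanada and Futami [2026]). Three reports and a non-uniform prior identify binary error rates even when workers reverse their labels (Liu and Chen [2018]). At a single instance, three reports are necessary and sufficient to identify a full-rank confusion matrix up to permutation (Liu *et al.* [2022]).

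These results do not say what risk two reports can achieve when features and the prior are both available. We determine the limiting risk at every polynomial level of redundancy other than the transition points. The lower bounds hold for every spread prior, including priors whose subset sums are all distinct.

## 2 Mechanism and results

Write $q=m\pi$ and $q(S)=\sum_{a\in S}q_a$. Let $\zeta_x$ be the distribution of one report given $x$. Let $M_x$ be the matrix of joint probabilities of two reports given $x$, and put $M=m\,\mathbb E[M_x]$. Our upper bounds use the following mechanism, with parameters $k<m$ and $\delta\le1/10$.

**Mechanism 1 (`Mass_Match`)**

1. Repeat $K$ uniformly chosen tasks and form the estimates $\hat M,\hat M_x,\hat\zeta_x$ described below.
2. To classify $x$, put $\hat H=\hat M^{-1/2}\hat M_x\hat M^{-1/2}$ and $\hat z=\hat M^{-1/2}\hat\zeta_x$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat H$, with orthonormal eigenvectors $v_1,v_2,\dots$.
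3. Find the first $j\le k$ with $\hat\lambda_j-\hat\lambda_{j+1}\ge3\delta$, and set $\hat w=\sum_{l\le j}\langle v_l,\hat z\rangle^2/\hat\lambda_l^2$.
4. If $r=2$, find the $j$-element set $S$ with $q(S)$ nearest to $\hat w$. Output any member of it.
5. If $r=3$, also run steps 2–3 with each value $b$ of the third report in the role of $x$. Let $d(b)$ be the class whose $q_a$ is nearest to the resulting $\hat w$. At $x$, output $d(b^*)$, where $b^*$ indexes the largest coordinate of $\hat M^{1/2}\sum_{l\le j}\langle v_l,\hat z\rangle v_l$.
6. If $r=3$, pay $B$ to a worker on a repeated task when her report equals $d(b)$. Here $b$ is a designated co-worker's report, and $d$ is computed without her task.

Whenever a step is undefined, its output is an arbitrary class.

We measure the best possible performance by
$$\mathcal E_r(m,K)=\inf_{\pi\text{ spread}}\ \sup_{\mathcal X}\ \inf_{N,\ (r,K)\text{-learner}}\ \sup_{\mathcal D,T,\sigma}\ \mathbb E[\text{excess risk under the }\sigma\text{-profile}].$$

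**Theorem 2.1.** *Fix an integer $k\ge1$ and let $m\to\infty$.*

*(1) If $K=o(m^{2k+1})$, then $\liminf\mathcal E_2(m,K)\ge1/k$.*

*(2) If $K=\omega(m^{2k+1})$, then $\limsup\mathcal E_2(m,K)\le1/(k+1)$.*

*(3) $\mathcal E_3(m,K)\to1$ if $K=o(m^3)$, and $\mathcal E_3(m,K)\to0$ if $K=\omega(m^3)$.*

For $K=m^\alpha$ the limits are as follows.

| $\alpha$ | below 3 | $(3,5)$ | $(5,7)$ | $(7,9)$ | $(9,11)$ |
|---|---|---|---|---|---|
| Two workers | 1 | 1/2 | 1/3 | 1/4 | 1/5 |
| Three workers | 1 | 0 | 0 | 0 | 0 |

The next theorem shows that a two-worker mechanism cannot cheaply use payments to rule out permutations. BNE stands for Bayesian Nash equilibrium.

**Theorem 2.2.** *There is $c_0=c_0(\rho)>0$ such that the following hold for $\gamma$-truthful $(2,K)$-mechanisms with $\mathcal X=[m]$ and $K\ge1$. Put $Q=K(B/\gamma)^2$.*

*(1) If $m=2$ and $|\pi_1-\pi_2|\le c_0/\sqrt Q$, then swapping the labels is a BNE in some environment whose Bayes classifier has error at most $\rho$ on each class.*

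*(2) If $\pi$ is spread, $m$ is large and $Q\le2^{c_0m}$, then some non-identity $\sigma$-profile is a BNE in some environment.*

*(3) If $\pi$ is spread, $k$ is fixed and $Q=o(m^{2k})$, then in some environment a $\sigma$-profile is a BNE and has expected excess risk at least $1/k-o(1)$.*

*(4) In contrast, for each $m\ge5$ there is a spread prior for which Mechanism 1, with $r=3$, $K=O(m^3)$ and $B=4cN/K$, has the following property. In every environment and against every $\sigma$-profile, truthful effort beats every other pure strategy by at least $c/m$.*

Part (1) concerns the binary setting of Liu and Chen. Its environments satisfy their assumption that the best classifier has error below $1/2$ on each class, and the proof uses truthfulness only in such environments. So with $K=O(\log N)$ and bounded $B/\gamma$, permutation-robustness requires a prior that is $\Omega(1/\sqrt{\log N})$ away from uniform.

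The $m^3$ lower bound also satisfies that assumption. The higher steps and the exponential bound use features that may leave several classes tied. Our upper bounds are for near-uniform priors with separated subset sums. We make no claim about equilibria other than $\sigma$-profiles.

**Intuition.** Two reports give a matrix, and a matrix determines its eigenspaces but no basis within them. If the features tie $k$ classes, the learner sees a $k$-dimensional eigenspace and only the total prior mass of those classes. There are about $m^k$ candidate sets, so many have masses within relative distance $m^{-k}$. Separating them takes $m^{2k}$ repeated tasks from these classes, hence $m^{2k+1}$ in all. Failing costs the Bayes accuracy on a $k$-way tie, which is $1/k$. A third report breaks the ties.

**The estimates.** For a repeated task $i$ with first two reports $s,s'$, let $Y_i=(e_se_{s'}^\top+e_{s'}e_s^\top)/2$.

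- *Overall.* Set $\hat M=(m/K)\sum_iY_i$.
- *Given a feature.* The $N-K$ unrepeated tasks give an empirical feature distribution $\hat P$ and empirical report distributions $\hat\zeta_x$. Take an orthonormal basis $(\phi_l)$, in $L^2(\hat P)$, of the span of the $m$ coordinates of $x\mapsto\hat\zeta_x$. Extend these functions by zero to unseen features. Set $\hat M_x=K^{-1}\sum_i\sum_l\phi_l(x)\phi_l(x_i)Y_i$.
- *Given a third report $b$.* Let $\hat M_b$ and $\hat\zeta_b$ be the averages of $Y_i$ and $e_s$ over the repeated tasks whose third report is $b$.

## 3 Proofs of the lower bounds

Fix $\theta\in(0,\rho/3]$ and put $\tau=\theta/14$. Let $C_n=(1-\theta)I+(\theta/n)\mathbf 1\mathbf 1^\top$, an $n\times n$ matrix.

### 3.1 Hiding the prior from two reports

Second moments are unchanged by rotations, as is familiar from factor analysis. We need a rotation that keeps a confusion matrix stochastic and accurate.

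**Lemma 3.1.** *Let $p$ be a distribution on $[n]$ with $|np_a-1|\le\xi\le\tau$ for all $a$. There is a stochastic matrix $C_p$ with*
$$C_p^\top\operatorname{diag}(p)\,C_p=C_n^2/n,\qquad\Big|\frac{C_p(a,b)}{C_n(a,b)}-1\Big|\le\frac{7\xi}{\theta}.$$
*In particular, $p^\top C_p$ is uniform and $C_p$ is $(3\theta/2)$-accurate.*

*Proof.* Let $u=\mathbf 1/\sqrt n$, $v=\sqrt p$ and $h_a=\sqrt{np_a}$. Then $|h_a-1|\le\xi$ and $\langle u,v\rangle\in[1-\xi,1]$. Reflecting in $(u+v)^\perp$ and then in $v^\perp$ gives the orthogonal matrix
$$V=I+2vu^\top-\frac{(u+v)(u+v)^\top}{1+\langle u,v\rangle},\qquad Vu=v.$$
Set $C_p=\operatorname{diag}(h)^{-1}VC_n$. The matrix identity follows from $V^\top V=I$. The rows sum to one because $V\mathbf 1=h$.

The entries are $C_p(a,b)=(1-\theta)V_{ab}/h_a+\theta/n$, and
$$n(V-I)_{ab}=2h_a-\frac{(1+h_a)(1+h_b)}{1+\langle u,v\rangle}\in[-6\xi,4\xi].$$
Hence $|C_p(a,b)-C_n(a,b)|\le7\xi\big((1-\theta)I_{ab}+1/n\big)\le(7\xi/\theta)C_n(a,b)$. Since $7\xi/\theta\le1/2$, the entries are nonnegative and the accuracy claim holds. Multiplying the matrix identity by $\mathbf 1$ shows that $p^\top C_p$ is uniform. ∎

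A *gadget* consists of $L\ge2$ disjoint sets of classes $S_j$, $j\in\mathbb Z_L$, of a common size $n\ge1$. The priors in its union $U$ must be positive and within a factor $1+\tau$ of each other. Name its classes $(j,i)\in\mathbb Z_L\times[n]$. Put $\beta_j=\pi(S_j)/\pi(U)$, and let $p^j$ be the prior conditioned on $S_j$. The gadget's *imbalance* is $\max_j|L\beta_j-1|$, which is at most $\tau$. Lemma 3.1 applies to $\beta$ and to each $p^j$.

Take disjoint gadgets, indexed by $g$, and let $\xi$ be their largest imbalance. For each vector $t$ of shifts $t_g\in\mathbb Z_L$ we define a *world*. On a task of class $(j,i)$ in gadget $g$:

- The feature is $(g,j'+t_g)$, where $j'\sim C_\beta(j,\cdot)$.
- The signal is $(\tilde j,\tilde i)$, where $\tilde j\sim C_\beta(j,\cdot)$. If $\tilde j=j$, then $\tilde i\sim C_{p^j}(i,\cdot)$. Otherwise $\tilde i$ is uniform.
- The report is $\sigma_t(\tilde j,\tilde i)=(\tilde j+t_g,\tilde i)$.

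Every class outside the gadgets has its own feature and is reported without error. At most $m$ features are used.

Each of the two stages of the signal contributes at most $3\theta/2$ to an off-diagonal row or column sum. So $T$ is $\rho$-accurate. World $t$ is therefore an environment with prior $\pi$ together with the $\sigma_t$-profile, and world $0$ is truthful.

**Lemma 3.2.** *Let $r=2$, or let $r=3$ and all gadgets have $n=1$. Each gadget has a reference law for the feature and reports of a task, independent of $t$, with the following property. Replacing the law of world $t$ by the reference law on a set $\mathcal G$ of gadgets changes the transcript of any $(r,K)$-learner by at most*
$$\kappa\,\xi\Big(\sum_{g\in\mathcal G}\mathbb E_tK_g\Big)^{1/2}$$
*in total variation. Here $K_g$ counts the repeated tasks in gadget $g$, and $\kappa$ depends only on $\theta$.*

*Proof.* Fix a gadget and write $t$ for its shift. By Lemma 3.1, the conditional probability of feature $x\in\mathbb Z_L$ and reports $(j_1,i_1),(j_2,i_2)$ is
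$$\sum_j\beta_j\,C_\beta(j,x-t)\,C_\beta(j,j_1-t)\,C_\beta(j,j_2-t)\,F_j.\tag{1}$$
Here $F_j=(C_n^2)(i_1,i_2)/n$ if $j_1-t=j_2-t=j$, and $F_j=1/n^2$ otherwise. The distributions $p^j$ have disappeared.

Define the reference law by replacing $\beta_j$ with $1/L$ and $C_\beta$ with $C_L$ in (1). It does not depend on $t$, because $C_L$ is circulant. Under both laws, the feature and first report have probability exactly $(C_L^2)(x,j_1)/(Ln)$.

Each of the first four factors in (1) is within a ratio $1\pm7\xi/\theta$ of its reference value. So, given the feature and first report, the two laws of the second report have pointwise ratio $1+O(\xi/\theta)$. Their KL divergence is at most their $\chi^2$ divergence, which is $O(\xi^2/\theta^2)$. For $r=3$ and $n=1$, there is one more factor $C_\beta$ and no $F_j$, and the same bound holds for the two further reports.

The $N$ features and first reports contribute zero divergence. By the chain rule, each repeated task in $\mathcal G$ contributes $O(\xi^2/\theta^2)$, however it is chosen. Pinsker's inequality finishes the proof. ∎

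### 3.2 Every spread prior contains gadgets

We use the sunflower lemma of Erdős and Rado [1960]: among more than $k!(L-1)^k$ distinct $k$-element sets, there are $L$ whose pairwise intersections all coincide.

**Lemma 3.3.** *Fix $k$, $L$, $\theta$ and $\delta\in(0,1/2]$. For large $m$, uniformly over spread priors:*

*(1) There are disjoint gadgets with $n\le k$ and imbalance $O(m^{-k})$ whose total mass is at least $1-2\delta$.*

*(2) There is a gadget with $L=2$ and imbalance $2^{-\Omega(m)}$, where the constant depends only on $\theta$.*

*Proof.* (1) Discard the classes with $\pi_a<\delta/m$. They have total mass at most $\delta$. Divide the rest into $b=O(1)$ buckets, each with priors in an interval $[w,(1+\tau)w]$. Put $h=\lceil\delta m/(2b)\rceil$.

Suppose a bucket has $h$ unused classes. The masses of their $k$-element subsets lie in an interval of length $k\tau w$. Cut it into
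$$J=\Big\lfloor\binom hk\Big/(k!L^k)\Big\rfloor=\Omega(m^k)$$
equal pieces. Some piece contains the masses of at least $k!L^k$ subsets, and $L$ of these form a sunflower.

Delete their common intersection. This leaves $L$ disjoint sets of a common size $n\in[1,k]$. Their masses are at least $w$ and differ by at most $k\tau w/J$. So they form a gadget with imbalance at most $k\tau/J$.

Repeat until no bucket has $h$ unused classes. The mass left in the buckets is at most $b(h-1)\cdot2/m\le\delta$.

(2) Use the same buckets with $\delta=1/2$. At least $m/4$ classes survive, so some bucket has $h=\Omega(m)$ classes. It has at least $2^h/(h+1)$ subsets of size $\lfloor h/2\rfloor$, with masses in an interval of length $h\tau w$. Two of them differ in mass by at most $w2^{-\Omega(m)}$. Delete their intersection. ∎

### 3.3 Risk

*Proof of Theorem 2.1(1) and the first claim of (3).* We average over worlds, as in Assouad's method. Take the gadgets of Lemma 3.3(1) and choose $t$ uniformly.

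Fix a gadget $g$ with union $U$. Let $\operatorname{acc}_g(f,t)=\Pr_t(f(x)=y,\ y\in U)$. Writing $j(a)$ for the block of class $a$,
$$\operatorname{acc}_g(f,t)=\sum_{x\in\mathbb Z_L:\ f(g,x)\in U}\pi_{f(g,x)}\,C_\beta\big(j(f(g,x)),\,x-t_g\big).$$
Every prior in $U$ is at most $2\pi(U)/(Ln)$. Hence $\operatorname{acc}_g\le2\pi(U)/n$ always. Since the rows of $C_\beta$ sum to one, the average of $\operatorname{acc}_g$ over $t_g$, for fixed $f$, is at most $2\pi(U)/(Ln)$.

The Bayes classifier does at least as well as the rule that predicts the heaviest class of $S_{x-t_g}$. That rule achieves at least $(1-3\theta/2)\pi(U)/n$.

If gadget $g$ is given its reference law, the law of the learner's output no longer depends on $t_g$. Let $\epsilon_g$ be the average over $t$ of $\kappa\xi(\mathbb E_tK_g)^{1/2}$. By Lemma 3.2, the average excess risk on the gadget is at least
$$\frac{\pi(U)}n\Big(1-\frac{3\theta}2-\frac2L-2\epsilon_g\Big).$$
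Excess risk is nonnegative at every feature, so we may replace $n$ by $k$ and sum over gadgets. By Cauchy–Schwarz and $\pi(U_g)\le2Lk/m$,
$$\sum_g\pi(U_g)\epsilon_g\le\kappa\xi\sqrt{2LkK/m}=O\Big(\sqrt{K/m^{2k+1}}\Big)=o(1).$$
For $L\ge3$, some world therefore has expected excess risk at least
$$(1-2\delta)(1-3\theta/2-2/L)/k-o(1).$$
This is uniform over $N$, the learner and the prior. Let $\theta,\delta\to0$ and $L\to\infty$. When $k=1$, all gadgets have $n=1$, so the argument also covers $r=3$. ∎

### 3.4 Equilibria

*Proof of Theorem 2.2(1)–(3).* Fix a worker. In world $t$, write each of her pure strategies as an effort choice and a function of $\sigma_t(\text{signal})$. Following the profile then means effort and the identity function, in every world.

For a fixed strategy in this notation, her payment is computed from the features and relabeled signals by a procedure that does not depend on $t$. If she shirks, the procedure discards her signal and draws a uniform label. It uses $K$ second signals.

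Apply Lemma 3.2 to worlds $t$ and $0$, with $\mathcal G$ the set of all gadgets. Her expected utilities in the two worlds differ by at most $2\kappa B\xi\sqrt K$. Every deviation loses at least $\gamma$ in world $0$. So every world is a BNE whenever
$$4\kappa\,\xi\sqrt Q\le1.\tag{2}$$
Also $\gamma\le B$, because a misreport changes only the payment. Thus $Q\ge K\ge1$.

For (1), take $\theta=\rho/3$. When $c_0$ is small, the two classes form a gadget with $L=2$, $n=1$ and $\xi=|\pi_1-\pi_2|$, and (2) holds. The Bayes classifier predicts class $x-t$ and has error at most $3\theta/2$ on each class. Take $t=1$.

For (2), take $\theta=\rho/3$, the gadget of Lemma 3.3(2), and $t=1$.

For (3), use the gadgets of Lemma 3.3(1). Condition (2) holds for large $m$, so all the worlds are equilibria. Since $K\le Q=o(m^{2k+1})$, Section 3.3 supplies one with the stated risk. ∎

## 4 Proofs of the upper bounds

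Assume $|q_a-1|\le\delta\le1/10$ for all $a$. Constants in this section depend only on $\delta$ and $k$. Define
$$\Gamma_k=\min\{|q(S)-q(S')|:\ S\ne S',\ |S|=|S'|\le k\}.$$
By pigeonhole, $\Gamma_k\le2\delta/(m-1)\le1/m$.

### 4.1 Estimation

Let $A$ be the confusion matrix of the reports, so $A_{a,\sigma(b)}=T_{ab}$. The off-diagonal part of $T$ has operator norm at most $\rho$. Hence $\|A^{-1}\|\le5/4$, and also $\|A\|^2\le1.1$. Each signal, and each report, has probability between $0.81/m$ and $1.21/m$.

Let $\eta$ be the posterior of $y$ given $x$. Then
$$\zeta_x=A^\top\eta,\qquad M_x=A^\top\operatorname{diag}(\eta)A,\qquad M=A^\top\operatorname{diag}(q)A,\qquad \tfrac12I\preceq M\preceq2I.$$
The same formulas hold when $x$ is a value of the third report.

We whiten as in spectral methods for latent variables (Anandkumar *et al.* [2014]). The matrix $W=M^{-1/2}A^\top\operatorname{diag}(q)^{1/2}$ is orthogonal. With $\lambda_a=\eta_a/q_a$,
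$$H:=M^{-1/2}M_xM^{-1/2}=W\operatorname{diag}(\lambda)W^\top,\qquad z:=M^{-1/2}\zeta_x=W\big(\lambda_a\sqrt{q_a}\big)_a.\tag{3}$$
Both $\|H\|_F$ and $\|z\|$ are at most 2.

Put $\Delta=M^{-1/2}\hat MM^{-1/2}-I$. Let $u_0\le1/2$ be a small constant, chosen in Lemma 4.2. For $0<u\le u_0$, call $x$ *$u$-good* if $\|\Delta\|_F\le u_0$ and each of
$$\|\Delta H\|_F,\qquad\|\Delta z\|,\qquad\|\hat M_x-M_x\|_F,\qquad\|\hat\zeta_x-\zeta_x\|$$
is at most $u$.

**Lemma 4.1.** *A fixed value of the third report fails to be $u$-good with probability $O(m/(Ku^2)+m^2/K)$. The same bound holds for a fresh test feature, up to a term $o_N(1)$. For fixed $\mathcal X,m,K,u$, this term tends to zero as $N\to\infty$, uniformly in $\mathcal D,T,\sigma$.*

*Proof.* The matrix $\Delta$ is the centered average of $K$ independent copies of $Z=mM^{-1/2}YM^{-1/2}$. Since $Y^2\preceq(e_se_s^\top+e_{s'}e_{s'}^\top)/2$, we have $\mathbb EY^2\preceq(2/m)I$. Therefore
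$$\mathbb E\Delta^2\preceq\frac{\mathbb EZ^2}K\preceq\frac{2m^2}KM^{-1/2}\,\mathbb E[Y^2]\,M^{-1/2}\preceq\frac{8m}KI.$$
This gives $\mathbb E\|\Delta\|_F^2\le8m^2/K$. As $H$ and $z$ are fixed or independent of $\Delta$, it also gives $\mathbb E\|\Delta H\|_F^2+\mathbb E\|\Delta z\|^2=O(m/K)$. Markov's inequality handles these three conditions.

For a value $b$ of the third report, Chebyshev's inequality shows that at least $0.4K/m$ repeated tasks have that value, except with probability $O(m/K)$. Given such a count, $\hat M_b$ and $\hat\zeta_b$ have mean squared error $O(m/K)$. Markov's inequality applies again.

For a test feature, condition on the unrepeated tasks. Let $P$ be the true feature distribution. We may draw the test feature and the $K$ repeated features from $\hat P$ instead of $P$. This changes any probability by at most $(K+1)\operatorname{TV}(P,\hat P)$, whose expectation is $o_N(1)$.

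The mean of $x\mapsto\hat M_x$ is now the entrywise projection of $x\mapsto M_x$ onto the span of the $\phi_l$. Since $\|Y_i\|_F\le1$, its integrated variance is at most
$$\frac1K\,\mathbb E_{x,x'\sim\hat P}\Big(\sum_l\phi_l(x)\phi_l(x')\Big)^2\le\frac mK.$$

To bound the bias, write $M_x=\Lambda(\zeta_x)$, where $\Lambda(v)=A^\top\operatorname{diag}(A^{-\top}v)A$. This map is linear and satisfies $\|\Lambda(v)\|_F\le2\|v\|$. The entries of $\Lambda(\hat\zeta_x)$ lie in the span. So the integrated squared bias is at most $4\,\mathbb E_{x\sim\hat P}\|\hat\zeta_x-\zeta_x\|^2$.

Over the unrepeated tasks, $\mathbb E_{x\sim\hat P}\|\hat\zeta_x-\zeta_x\|^2$ has expectation at most $|\mathcal X|/(N-K)$. Markov's inequality now handles the last two conditions. ∎

### 4.2 Reading off the top classes

**Lemma 4.2.** *If $u_0$ is small enough and $x$ is $u$-good, the following hold.*

*(1) If step 3 finds no index, then $\max_a\eta_a\le1/(k+1)+8k\delta$.*

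*(2) If it finds $j$, let $S$ be the $j$ classes with largest $\lambda_a$. Every $a\in S$ has $\lambda_a\ge2\delta$ and $\eta_a\ge\max_{a'}\eta_{a'}-8k\delta$. Moreover, $|\hat w-q(S)|=O(u)$ and $b^*\in\sigma(S)$.*

*Proof.* Constants in this proof do not depend on $u_0$. Put $E=(I+\Delta)^{-1/2}$ and $V=\hat M^{-1/2}M^{1/2}E^{-1}$. Then $VV^\top=I$, and
$$H':=V^\top\hat HV=EM^{-1/2}\hat M_xM^{-1/2}E,\qquad z':=V^\top\hat z=EM^{-1/2}\hat\zeta_x.$$
For $|s|\le1/2$ we have $|(1+s)^{-1/2}-1|\le|s|$. Hence $\|(E-I)H\|_F\le\|\Delta H\|_F$ and $\|(E-I)z\|\le\|\Delta z\|$. Together with $\|E\|,\|M^{-1/2}\|\le\sqrt2$, this gives
$$\|H'-H\|_F+\|z'-z\|=O(u).\tag{4}$$
By Weyl's inequality, for small $u_0$ each $\hat\lambda_l$ is within $\delta/2$ of $\lambda_{(l)}$, the $l$-th largest $\lambda_a$. Also $|\lambda_a-\eta_a|\le2\delta$ for every $a$.

If step 3 finds no index, then $\lambda_{(1)}\le\lambda_{(k+1)}+4k\delta$. The $(k+1)$-th largest $\eta_a$ is at most $1/(k+1)$, and (1) follows.

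If it finds $j$, then $\lambda_{(j)}\ge\lambda_{(1)}-3k\delta$ and $\lambda_{(j)}-\lambda_{(j+1)}\ge2\delta$. So $S$ is well defined and the claims about its members hold.

Let $\psi$ equal 0 up to $\hat\lambda_j-2\delta$, equal 1 from $\hat\lambda_j-\delta$ on, and be linear in between. Then $\psi(\hat\lambda_l)=1(l\le j)$ and $\psi(\lambda_a)=1(a\in S)$. Put $\varphi(s)=\psi(s)/s^2$, with $\varphi(0)=0$. Since $\hat\lambda_j-2\delta\ge\delta/2$, both functions are bounded and Lipschitz, with constants depending only on $\delta$.

For symmetric matrices $F,G$ with eigenpairs $(\mu_a,f_a)$ and $(\nu_b,g_b)$,
$$\|\varphi(F)-\varphi(G)\|_F^2=\sum_{a,b}(\varphi(\mu_a)-\varphi(\nu_b))^2\langle f_a,g_b\rangle^2\le\operatorname{Lip}(\varphi)^2\|F-G\|_F^2,$$
and likewise for $\psi$. Now $\hat w=z'^\top\varphi(H')z'$, while (3) gives $z^\top\varphi(H)z=q(S)$. So (4) yields $|\hat w-q(S)|=O(u)$.

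Finally, the vector in step 5 equals $M^{1/2}E^{-1}\psi(H')z'$. It is within $O(u_0)$ of
$$M^{1/2}\psi(H)z=\sum_{a\in S}\eta_aA^\top e_a.$$
Let $\eta^*=\max_{a\in S}\eta_a\ge\delta$. By accuracy, this last vector has a coordinate in $\sigma(S)$ of size at least $0.9\eta^*$. Every coordinate outside $\sigma(S)$ is at most $0.1\eta^*$. For small $u_0$, therefore, $b^*\in\sigma(S)$. ∎

### 4.3 Two workers

*Proof of Theorem 2.1(2).* Suppose $\Gamma_k>0$, and let $u$ be a small constant multiple of $\Gamma_k$. If $x$ is $u$-good and step 3 finds an index, then $|\hat w-q(S)|<\Gamma_k/2$, so step 4 recovers $S$. By Lemmas 4.1 and 4.2, and since $\Gamma_k\le1/m$,
$$\mathbb E[\text{excess risk}]\le\frac1{k+1}+8k\delta+O\Big(\frac m{K\Gamma_k^2}\Big)+o_N(1).\tag{5}$$

It remains to choose the prior. Bose and Chowla [1962] show that for every prime $p$ and $k\ge2$, there are $p$ integers in $[1,p^k]$ such that different multisets of $k$ of them have different sums. For $k=1$ this is trivial.

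Choose a prime $p\in[m,2m]$ and $m$ of these integers, $n_1,\dots,n_m$, with mean $\bar n$. Distinct subsets of a common size $j\le k$ have different sums, as one sees by padding both with $k-j$ copies of $n_1$. Set
$$q_a=1+\delta\,\frac{n_a-\bar n}{(2m)^k}.\tag{6}$$
This is a spread prior with $|q_a-1|\le\delta$ and $\Gamma_k\ge\delta(2m)^{-k}$. The third term of (5) is then $O(m^{2k+1}/K)$. Let $N\to\infty$, then $m\to\infty$, then $\delta\to0$. ∎

### 4.4 Three workers

*Proof of the second claim of Theorem 2.1(3).* Use the prior (6) for $k=1$, so that $\Gamma_1\ge\delta/(2m)$. The mechanism's own parameter $k$ is arbitrary.

Given that the third report is $\sigma(a)$, the posterior of class $a$ is at least $0.81/(0.81+0.11)>0.88$. So $\lambda_a\ge0.8$, and all other eigenvalues are below $0.14$. If this report is $u$-good, step 3 finds $j=1$, with $S=\{a\}$. Taking $u$ to be a small multiple of $\Gamma_1$ gives
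$$\Pr\big(d(\sigma(a))\ne a\big)=O(m^3/K)\quad\text{for every }a.\tag{7}$$

Now let the test feature $x$ be $u_0$-good. If step 3 finds no index, Lemma 4.2(1) bounds the loss. Otherwise $b^*\in\sigma(S)$. The output then lies in $S$, unless $d(\sigma(a))\ne a$ for some class with $\lambda_a\ge2\delta$. Each $x$ has at most $1/\delta$ such classes, and $x$ is independent of $d$. So
$$\mathbb E[\text{excess risk}]\le\frac1{k+1}+8k\delta+O(m^3/K)+o_N(1).$$
Let $N\to\infty$, $m\to\infty$, $\delta\to0$ and $k\to\infty$, in this order. ∎

*Proof of Theorem 2.2(4).* Use the same prior with $\delta=1/10$. Choose $K=O(m^3)$ so that the probability in (7), computed from $K-1$ tasks, is at most $0.1$. Suppose all other workers follow a $\sigma$-profile.

A worker's task is repeated with probability at least $K/N$, independently of all signals. So her effective bonus $B'$, which is $B$ times this probability, is at least $4c$. Condition on her task being repeated.

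If she exerts effort and sees $a$, her co-worker sees $a$ with probability at least $0.88\cdot0.9$. The decoder $d$ is independent of her task. Reporting $a$ therefore wins with probability at least $0.88\cdot0.9\cdot0.9>0.71$, and any other report wins with probability less than $0.29$. Each signal has probability at least $0.81/m$. So every untruthful reporting map loses at least $0.42\cdot0.81\,B'/m\ge c/m$.

If she shirks, her report is independent of everything else. It wins with probability at most $1.21/m+0.1\le0.41$. She then loses at least $0.3B'-c\ge c/5\ge c/m$. ∎
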